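# A sharp convexity principle for eigenvalues and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let λ be a simple eigenvalue of a matrix, and let $w$ be the level at which its component of the complex pseudospectrum first meets another component. We prove that the component is convex for $\varepsilon\le(2-\sqrt3)w$, and that no larger constant works in all dimensions. For every $\varepsilon<w$ it is convex in the hyperbolic metric of the open component at level $w$. The method also gives sharp bounds for the perturbed eigenvalue and its condition number, depending only on $w$ and the initial condition number. For real perturbations of a real matrix we obtain an explicit, non-optimal radius of convexity in every Schatten norm with $1<p\le\infty$. This answers a question of Polyak.

**Keywords:** Convexity, pseudospectrum, eigenvalue perturbation, Wilkinson distance, univalent function, hyperbolic metric.

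**Mathematical subject classification:** 15A18, 47A55, 30C45, 52A10, 93D09.

## 1 Introduction

Polyak's convexity principle [1] says that a $C^{1,1}$ map of Hilbert spaces with surjective derivative sends small balls to convex sets. Its first application in [1] is to a simple eigenvalue, which sweeps out a convex set under real perturbations of small Frobenius norm. Burke, Lewis and Overton [2] proved convexity of small complex pseudospectra near any nonderogatory matrix, and Karow [3] described the limit shapes of small structured pseudospectra. These results are asymptotic. They do not tell whether convexity persists on the scale where pseudospectra are used, or is destroyed early by nonnormality or high dimension.

We show that, for complex perturbations of a simple eigenvalue, convexity persists up to a universal fraction of the level of coalescence, and we find the best fraction. The reason is that such an eigenvalue, as a function of a perturbation of arbitrary rank, obeys the main inequalities of the theory of univalent functions with their classical constants.

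Section 2 proves this for matrix functions with one simple pole of rank one. Section 3 treats complex and real pseudospectra and zero sets of polynomials, including the two questions on other norms raised in [1]. Section 4 finds a universal convergence rate for the iterative method of [1], applied to an eigenvalue. Section 5 concerns systems with uncertain feedback.

## 2 The convexity principle

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_1\ge\sigma_2\ge\dots$ for singular values.

Let $D\ne\mathbf C$ be a plane domain. Let $G$ be an $l\times m$ matrix function, holomorphic in $D$ except for a simple pole λ whose residue $P$ has rank one. Put $\kappa=\|P\|$. Suppose that for some $w>0$

$$\limsup_{z\to\partial D}\|G(z)\|\le 1/w, \tag{1}$$

where the boundary is taken in the Riemann sphere. With the convention $\|G(\lambda)\|=\infty$, define the compact sets

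$$F_\varepsilon=\{z\in D:\ \|G(z)\|\ge1/\varepsilon\},\qquad 0<\varepsilon<w.$$

The basic example is $G(z)=(zI-A)^{-1}$ near a simple eigenvalue of $A$.

**Theorem 1.** *Under the above assumptions:*

*a) $F_\varepsilon$ is convex if $\varepsilon\le(2-\sqrt3)w$;*

*b) if $D$ is convex, then $F_\varepsilon$ is convex for $\varepsilon\le w/2$;*

*c) if $D$ is simply connected, then $F_\varepsilon$ is convex in the hyperbolic metric of $D$ for all $\varepsilon<w$.*

*The convexity is strict whenever the inequality for ε is strict.*

Replacing $G$ by $wG$, we assume $w=1$ in the lemmas and proofs of this section. The first lemma identifies $F_r$ with the image of a ball.

**Lemma 1.** *For every complex $m\times l$ matrix Δ with $\|\Delta\|<1$, the function $G_\Delta=G(I-\Delta G)^{-1}$ has exactly one pole $f(\Delta)$ in $D$, and*

$$G_\Delta(z)=\frac{P(\Delta)}{z-f(\Delta)}+R(\Delta)+O(|z-f(\Delta)|),\qquad \operatorname{rank}P(\Delta)=1.$$

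*The maps $f,P,R$ are holomorphic, and the derivatives in a direction $E$ satisfy*

$$f'=\operatorname{tr}(EP),\qquad P'=REP+PER,\qquad f''=2\operatorname{tr}(EREP). \tag{2}$$

*Moreover:*

*(i) $\sigma_2(G(z))\le1$ for $z\ne\lambda$.*

*(ii) On $U=\{z\in D:\|G(z)\|>1\}$ there is a continuous map $z\mapsto\Delta(z)$, with values of rank at most one, such that $f(\Delta(z))=z$ and $\|\Delta(z)\|=1/\|G(z)\|$.*

*(iii) $F_r=f(\{\|\Delta\|\le r\})$ for $r<1$, and $U$ is a simply connected domain.*

**Proof.** Let Π be the orthogonal projector onto the range of $P^*$. Put $M(z)=I-\Pi+(z-\lambda)\Pi$ and $N=GM$. Both are holomorphic in $D$, and

$$G_\Delta=N(M-\Delta N)^{-1},\qquad d:=\det(M-\Delta N)=(z-\lambda)\det(I-\Delta G).$$

For $\|\Delta\|\le r<1$ the zeros of $d$ lie in the compact set $F_r$. By Rouché's theorem their number does not depend on Δ. So there is exactly one zero $f(\Delta)$. It is simple and depends holomorphically on Δ.

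At this zero, $(M-\Delta N)^{-1}$ has a simple pole with residue $xy^*\ne0$, where $(M-\Delta N)x=0$. If $Nx=0$, then $Mx=0$, which forces $z=\lambda$ and $x=\Pi x$. But then $Nx=Px\neq0$. Hence $P(\Delta)=Nxy^*$ has rank one. Cauchy's formula shows that $P$ and $R$ are holomorphic.

The derivative of $G_\Delta$ in the direction $E$ is $G_\Delta EG_\Delta$. Comparing the coefficients of $(z-f)^{-2}$ and $(z-f)^{-1}$ gives the first two formulas in (2). The third follows from them.

Let $z\ne\lambda$, and write a singular value decomposition $G(z)=\sum\sigma_ja_jb_j^*$. If $\sigma_2>1$, the matrix $\Delta=b_1a_1^*/\sigma_1+b_2a_2^*/\sigma_2$ has norm less than one, and $I-\Delta G(z)$ has a two-dimensional kernel. Then $d$ has a multiple zero, which is impossible. This proves (i).

On $U\setminus\{\lambda\}$ the value $\sigma_1$ is therefore simple, so $\Delta(z)=b_1a_1^*/\sigma_1$ is well defined and continuous. Setting $\Delta(\lambda)=0$ gives (ii).

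Finally, $z=f(\Delta)\ne\lambda$ implies $\|\Delta\|\,\|G(z)\|\ge1$. With (ii), this gives the formula for $F_r$. The homotopy $f(t\Delta(z))$, $0\le t\le1$, contracts $U$ to λ. □

Condition (1) remains true with $U$ in place of $D$, and this change affects neither $f$ nor $F_r$. We may thus assume that $D$ is simply connected. The next lemma is a matrix form of Bieberbach's inequality.

**Lemma 2.** *Let $D$ be simply connected and $\|\Delta\|<1$. Put*

$$L_1=(I-\Delta^*\Delta)^{1/2},\qquad L_2=(I-\Delta\Delta^*)^{1/2},\qquad \tilde R=L_1R(\Delta)L_2-\Delta^*.$$

*Let $a,b$ be unit vectors such that $L_1P(\Delta)L_2$ is a multiple of $ab^*$. Let $\psi(\zeta)=f(\Delta)+\rho(\zeta+c_2\zeta^2+\dots)$ map the unit disc conformally onto $D$, and put $\beta=|c_2|^2/4$. Then for all vectors $u,v$*

$$|v^*\tilde Ru|\le\tfrac12(|u|^2+|v|^2)+\beta\,|a^*v|\,|b^*u|. \tag{3}$$

By the classical bounds for $c_2$ [4, Chapter 2], always $\beta\le1$, and $\beta\le1/4$ if $D$ is convex. If $D$ is a disc centered at $f(\Delta)$, then $\beta=0$.

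**Proof.** The matrix Möbius map $\Theta(X)=L_1X(I-\Delta X)^{-1}L_2-\Delta^*$ satisfies the standard identity

$$I-\Theta(X)^*\Theta(X)=Y^*(I-X^*X)Y,\qquad Y=(I-\Delta X)^{-1}L_2.$$

So Θ preserves the closed unit ball, and it is continuous near that ball. Hence $\tilde G=\Theta(G)=L_1G_\Delta L_2-\Delta^*$ satisfies (1). By the maximum principle, the holomorphic function

$$S(\zeta)=\zeta\,\tilde G(\psi(\zeta))=S_0+S_1\zeta+\dots$$

has norm at most one in the disc. Here $S_0=L_1P(\Delta)L_2/\rho$ and $S_1=\tilde R-c_2S_0$.

Multiplication by $S$ is a contraction of the Hardy space $H^2$. Keeping the first two Taylor coefficients, we get for all $u,u',v,v'$

$$|v'^*S_0u+v^*S_1u+v^*S_0u'|\le\tfrac12(|u|^2+|u'|^2+|v|^2+|v'|^2).$$

Write $v^*S_1u=\omega|v^*S_1u|$ with $|\omega|=1$, and take $v'=\bar\omega S_0u$, $u'=\omega S_0^*v$. With $\alpha=\|S_0\|$ and $\mu=|a^*v||b^*u|$ we obtain

$$|v^*S_1u|\le\tfrac12\big(|u|^2+|v|^2-|S_0u|^2-|S_0^*v|^2\big)\le\tfrac12(|u|^2+|v|^2)-\alpha^2\mu.$$

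Now add $|c_2v^*S_0u|=|c_2|\alpha\mu$ and use $|c_2|\alpha-\alpha^2\le\beta$. □

**Proof of Theorem 1.** Fix $r<1$. The set $U_r=\{\|G\|>1/r\}$ is the image of the open ball of radius $r$. So it is a domain, and its closure is $F_r$. Tietze's theorem [5, Theorem 4.10] states that a plane domain is convex if near each boundary point it lies on one side of a line through that point. We construct such lines.

Let $z_0\in\partial U_r$. Then $\Delta_0=\Delta(z_0)=rba^*$, where $a,b$ are unit vectors with $G(z_0)b=a/r$ and $a^*G(z_0)=b^*/r$. The formula

$$G_{\Delta_0}=G+\frac{r\,(Gb)(a^*G)}{1-ra^*Gb}$$

shows that $P(\Delta_0)=c\,ab^*$ with $c\ne0$.

Let $z\in F_r$ tend to $z_0$, $z\neq z_0$. Put $E=\Delta(z)-\Delta_0$ and $\xi=b^*Ea$. Then $E\ne0$ and $E\to0$. Since $\|\Delta_0+E\|_F\le r$, we have

$$\operatorname{Re}\xi\le-\|E\|_F^2/(2r). \tag{4}$$

By (2), with $R=R(\Delta_0)$,

$$(z-z_0)/c=\xi+b^*EREa+O(\|E\|^3). \tag{5}$$

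Apply Lemma 2 at $\Delta_0$. There $L_1=(I-r^2aa^*)^{1/2}$ and $L_2=(I-r^2bb^*)^{1/2}$, so the vectors $a,b$ of the lemma are the present ones. For $u=L_2^{-1}Ea$ and $v=L_1^{-1}E^*b$ we find

$$b^*EREa=v^*\tilde Ru+\frac{r\xi^2}{1-r^2},\qquad |a^*v||b^*u|=\frac{|\xi|^2}{1-r^2}.$$

Also, since $|Ea|^2+|E^*b|^2-|\xi|^2\le\|E\|_F^2$,

$$\tfrac12(|u|^2+|v|^2)\le\frac{|\xi|^2}{1-r^2}+\tfrac12(\|E\|_F^2-|\xi|^2).$$

Put $\gamma=(1+\beta-r)/(1-r^2)$ and note that $\gamma>1/2$. Using (3) and $\operatorname{Re}\xi^2=2(\operatorname{Re}\xi)^2-|\xi|^2$, we get

$$\operatorname{Re}(b^*EREa)\le\gamma\|E\|_F^2+\frac{2r}{1-r^2}(\operatorname{Re}\xi)^2.$$

The last term is $o(|\operatorname{Re}\xi|)$. Therefore (4) and (5) give

$$\operatorname{Re}\frac{z-z_0}{c}\le\Big(\gamma-\frac1{2r}+o(1)\Big)\|E\|_F^2.$$

Thus a line through $z_0$ strictly supports $F_r$ near $z_0$ whenever $\gamma<1/(2r)$, that is, whenever

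$$r^2-2(1+\beta)r+1>0. \tag{6}$$

For $\beta\le1$, (6) holds if $r<2-\sqrt3$. For $\beta\le1/4$, it holds if $r<1/2$. This proves a) and b) with strict inequalities and strict convexity. The endpoint cases follow because $U_r$ is the increasing union of the sets $U_s$, $s<r$.

For c), note that the assumptions are conformally invariant. Map $D$ onto the unit disc so that $z_0$ goes to $0$. Then $\beta=0$, and (6) holds for all $r<1$. The supporting line is a diameter, hence a hyperbolic geodesic. It remains to apply Tietze's theorem in the Klein model, where geodesics are chords. □

The same lemmas control the perturbed pole on the whole ball. For general $w$, the maps $f,P,R$ are defined for $\|\Delta\|<w$. Let $f_j(\Delta)$ be the term of degree $j$ in the Taylor series of $f$ at $0$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\|\Delta\|=rw$ with $0<r<1$. Then*

$$\|R(\Delta)\|\le\frac{2+r}{(1-r^2)\,w},\qquad \|P(\Delta)\|\le\kappa\,\frac{1+r}{(1-r)^3}, \tag{7}$$

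$$|f(\Delta)-\lambda|\le\frac{\kappa w\,r}{(1-r)^2},\qquad |f(\Delta)-\lambda-\operatorname{tr}(\Delta P)|\le\frac{\kappa w\,r^2(2-r)}{(1-r)^2}, \tag{8}$$

$$|f_j(\Delta)|\le e\,j\,\kappa w\,r^j,\qquad j\ge1. \tag{9}$$

*Moreover, $F_{rw}$ contains the closed disc with center λ and radius $\kappa wr/(1+r)^2$.*

**Proof.** Inequality (3) gives $\|\tilde R\|\le2$. Since $R(\Delta)=L_1^{-1}(\tilde R+\Delta^*)L_2^{-1}$, the first bound in (7) follows.

Let $K(t)=t/(1-t)^2$ be the Koebe function, so that $K''/K'=2(2+t)/(1-t^2)$. Move along the ray $tE$, where $E=\Delta/r$. By (2), $\|P'\|\le(K''/K')\|P\|$, whence $\|P(tE)\|\le\kappa K'(t)$. This is the second bound in (7). Since $P(tE)$ has rank one, (2) now gives $|f'|\le\kappa K'$ and $|f''|\le\kappa K''$. Integration proves (8).

For unit vectors $a,b$, the equation $f(tba^*)=z\neq\lambda$ means $t\,a^*G(z)b=1$, so it has at most one solution $t$. Hence $t\mapsto f(tba^*)$ is constant or univalent in the unit disc. If $P=\kappa ab^*$, its derivative at $0$ is κ. The classical growth theorem [4, Chapter 2] then provides the disc contained in $F_r$.

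To prove (9), let $h(t)=f(tE)-\lambda$, which we may assume nonconstant, and fix $s<1$. For $z\neq\lambda$ let $t_1,\dots,t_k$ be the distinct solutions of $f(tE)=z$ in $|t|<s$, and put $N_s(z)=\sum\log(s/|t_i|)$. The numbers $1/t_i$ are eigenvalues of $EG(z)$. If $k\ge1$, Weyl's inequality for products of eigenvalues and Lemma 1(i) give

$$\prod_{i\le k}|t_i|^{-1}\le\prod_{i\le k}\sigma_i(G(z))\le\|G(z)\|.$$

Applying (8) to $\Delta(z)$, we also have $|z-\lambda|\le\kappa K(1/\|G(z)\|)$. Consequently

$$N_s(z)\le\log^+\frac{s}{K^{-1}(|z-\lambda|/\kappa)}.$$

The Laplacian of $|h|$ is $|h'|^2/|h|$. By Green's formula and a change of variables,

$$\frac1{2\pi}\int_0^{2\pi}|h(se^{i\theta})|\,d\theta=\frac1{2\pi}\iint\frac{N_s(z)}{|z-\lambda|}\,dx\,dy\le\kappa\int_0^sK'(t)\log\frac st\,dt=\frac{\kappa s}{1-s}.$$

Cauchy's formula with $s=1-1/j$ gives (9) for $j\ge2$. The case $j=1$ follows from (2). □

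**Example.** Let $D=\mathbf C\setminus(-\infty,-1/4]$, let $g=K^{-1}$ map $D$ onto the unit disc, and take the scalar function $G=1/g$. Then $w=\kappa=1$ and $f=K$. Equality holds in (7) and (8) at $\Delta=r$, and $f_j(\Delta)=j\Delta^j$. The expression

$$1+\frac{tK''(t)}{K'(t)}=\frac{1+4t+t^2}{1-t^2}$$

is negative at $t=-r$ when $r>2-\sqrt3$, so $F_r$ is then not convex. Thus Theorem 1a), (7) and (8) are sharp, and (9) is sharp up to the factor $e$.

**Remarks.** 1. For scalar $G$, Theorem 1a) is the classical radius of convexity, (7) and (8) are Koebe's estimates, and (9) is Littlewood's bound; see [4]. The scalar case of Theorem 1c) is Solynin's theorem [6], which answered a question of Mejía and Pommerenke. The use of such estimates for inverse branches of polynomials goes back to Smale [7].

2. The scalar theory exhibits $F_r$ as a union of univalent images of discs, one for each direction of rank one. This does not prove convexity, since a union of convex sets need not be convex. The interaction of different directions is what Lemma 2 controls.

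3. If Δ has rank one, de Branges' theorem [8] removes the factor $e$ from (9). For $j=2$ it can be removed for every rank, by (2) and (7).

## 3 Applications to linear algebra

In all applications $G$ is rational, vanishes at infinity and has at least two poles. Put $\Lambda_\varepsilon=\{z\in\mathbf C:\|G(z)\|\ge1/\varepsilon\}$, poles included. For a simple pole λ with residue of rank one, define the *coalescence level* $w=w(\lambda)$ as the supremum of those ε for which the component of $\Lambda_\varepsilon$ containing λ contains no other pole. Then $0<w<\infty$.

Let $D$ be the component of $\{\|G\|>1/w\}$ containing λ. It is bounded, contains no other pole and satisfies (1). By Lemma 1, $D$ is simply connected, and for $\varepsilon<w$ the set $F_\varepsilon$ is exactly the component of $\Lambda_\varepsilon$ containing λ.

**a. Complex pseudospectrum.** Let $A\in\mathbf C^{n\times n}$, $n\ge2$, and $G(z)=(zI-A)^{-1}$. Then $\Lambda_\varepsilon$ is the set of eigenvalues of all matrices $A+\Delta$ with complex Δ and $\|\Delta\|\le\varepsilon$. The Frobenius norm gives the same set. Here $f(\Delta)$ is the perturbed eigenvalue, $P(\Delta)$ its spectral projector, $\|P(\Delta)\|$ its condition number and $R(\Delta)$ the reduced resolvent.

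**Theorem 3.** *Let λ be a simple eigenvalue of $A$. Its component of $\Lambda_\varepsilon$ is convex for $\varepsilon\le(2-\sqrt3)w(\lambda)$, and hyperbolically convex in $D$ for all $\varepsilon<w(\lambda)$. The bounds (7)–(9) hold. For every $c\in(2-\sqrt3,1)$ there are a matrix, a simple eigenvalue λ and $\varepsilon<c\,w(\lambda)$ for which the component is not convex.*

**Proof.** Only the last assertion is new. Let $Q$ be a polynomial of degree $n$ with leading coefficient $\ell$. Let $C$ be its companion matrix with ones on the superdiagonal, so that the $(1,n)$ entry of $(zI-C)^{-1}$ is $\ell/Q(z)$. The matrix $A_T=(C_{ik}T^{k-i})$ is diagonally similar to $C$. As $T\to\infty$,

$$\frac{Q(z)}{\ell\,T^{n-1}}\,(zI-A_T)^{-1}\to e_1e_n^{\mathsf T}\quad\text{locally uniformly in }\mathbf C. \tag{10}$$

By Runge's theorem there are polynomials $Q_j$ converging locally uniformly to the function $g$ of the Example. By (10), we can choose scalar multiples $G_j$ of resolvents such that $1/\|G_j\|\to|g|$ locally uniformly on the slit plane.

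Choose $r<s'<s<1$ with $2-\sqrt3<r<cs'$, and let $D_s=K(\{|t|<s\})$. For large $j$, the function $G_j$ has exactly one pole in $D_s$, which is a simple eigenvalue, and $\|G_j\|<1/s'$ on $\partial D_s$. So its coalescence level is at least $s'$. By Lemma 1, its component at level $r$ is $\{z\in D_s:\|G_j\|\ge1/r\}$.

The set $K(\{|t|\le r\})$ is not convex. Hence there are two points with $|g|<r$ and a point between them outside this set. For large $j$ the component contains the first two points but not the third. □

In this construction $\|G_j-e_1e_n^{\mathsf T}/g\|\to0$ locally uniformly away from $0$, and $s'$ can be taken arbitrarily close to $1$. By Rouché's theorem and Cauchy's formula, the perturbations $\Delta=re_ne_1^{\mathsf T}$ approach equality in (7) and (8). So these bounds are sharp for matrices as well.

Suppose that all eigenvalues of $A$ are simple. Alam and Bora [9] proved that $\min_\lambda w(\lambda)$ equals the *Wilkinson distance* $w(A)$ from $A$ to the matrices with a multiple eigenvalue. For $\varepsilon<w(A)$, each of the $n$ disjoint sets $F_\varepsilon$ contains an eigenvalue of $A+\Delta$, so these sets exhaust $\Lambda_\varepsilon$. Therefore *the pseudospectrum consists of $n$ disjoint convex sets whenever $\varepsilon\le(2-\sqrt3)w(A)$.* We do not claim that the constant is optimal in this simultaneous statement.

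The level $w(\lambda)$ can be estimated from circles alone.

**Proposition 1.** *Let δ be the distance from a simple eigenvalue λ to the rest of the spectrum, and put*

$$w_0=\sup_{0<\rho<\delta}\ \min_{|z-\lambda|=\rho}\sigma_n(zI-A).$$

*Then $w_0\le w(\lambda)\le(3+2\sqrt2)\,w_0$.*

**Proof.** Below the level $w_0$, some circle separates the component of λ from the other eigenvalues. This gives the first inequality. By Theorem 2, $D$ contains the disc $|z-\lambda|<\kappa w/4$. On a circle of radius $\rho<\kappa w/4$, (8) applied to $\Delta(z)$ gives $\sigma_n(zI-A)\ge wK^{-1}(\rho/(\kappa w))$. Let $\rho\to\kappa w/4$ and note that $K^{-1}(1/4)=3-2\sqrt2$. □

**b. Real pseudospectrum.** Let $A$ be real. In [1] convexity is proved for small real perturbations in the Frobenius norm, and it is asked whether there is an analog for other norms. Let $\|\cdot\|_p$ be the Schatten norm; $p=\infty$ is the spectral norm. For a simple eigenvalue λ and $\varepsilon<w=w(\lambda)$, the component of the real pseudospectrum containing λ is

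$$F^{\mathbf R}_\varepsilon=\{f(\Delta):\ \Delta\in\mathbf R^{n\times n},\ \|\Delta\|_p\le\varepsilon\}.$$

If λ is real, then $D$ is symmetric about the real axis and $F_\varepsilon^{\mathbf R}$ is an interval. If λ is not real, put

$$\tau=\min_{|c|=1}\sigma_2(\operatorname{Re}(cP))/\kappa.$$

The real and imaginary parts of each eigenvector for λ are linearly independent, so $\tau>0$. Also $\tau\le1/2$, because $\|\operatorname{Re}P\|_F^2+\|\operatorname{Im}P\|_F^2=\kappa^2$.

**Theorem 4.** *Let λ be a simple nonreal eigenvalue of a real matrix, $1<p\le\infty$ and $c_p=\min\{1,p-1\}$. Then $F^{\mathbf R}_\varepsilon$ is convex for $\varepsilon\le c_p\tau w/12$.*

For $p>2$ the Schatten ball is not strongly convex. It is, however, strongly convex in the directions that affect the eigenvalue. Write $\langle Z,E\rangle=\operatorname{tr}(Z^{\mathsf T}E)$.

**Lemma 3.** *Let $Z$ be a real matrix of rank two, and Π the orthogonal projector onto its row space. Let $\Delta_0$ maximize $\langle Z,\cdot\rangle$ on the real ball $\|\Delta\|_p\le r$. Then for every $\Delta=\Delta_0+E$ in this ball*

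$$-\langle Z,E\rangle\ge\frac{c_p\,\sigma_2(Z)}{2r}\,\|E\Pi\|^2.$$

**Proof.** Normalize $r=1$ and $\|Z\|_{p'}=1$, where $p'$ is the conjugate exponent. Then $\langle Z,\Delta_0\rangle=\|\Delta_0\|_p=1$ and $\sigma_2(Z)\le1$.

For $p\le2$ we use the inequality of Ball, Carlen and Lieb [10]:

$$\|X+Y\|_p^2+\|X-Y\|_p^2\ge2\|X\|_p^2+2(p-1)\|Y\|_p^2.$$

It shows that $\|\Delta_0+tE\|_p^2-(p-1)t^2\|E\|_p^2$ is convex in $t$. Hence $1\ge\|\Delta\|_p^2\ge1+2\langle Z,E\rangle+(p-1)\|E\|_p^2$, which suffices.

For $p>2$ put $W=(Z^{\mathsf T}Z)^{(2-p')/4}$ and $Y=ZW^+$, where $W^+$ is the pseudoinverse. Then $\|Y\|_F=1$ and $\langle Z,\Delta\rangle=\langle Y,\Delta W\rangle$. Hölder's inequality gives $\|\Delta W\|_F\le\|\Delta\|_p\le1$. Equality in the Cauchy–Schwarz inequality forces $\Delta_0W=Y$. Therefore

$$-2\langle Z,E\rangle=2-2\langle Y,\Delta W\rangle\ge\|EW\|_F^2\ge\sigma_2(Z)^{2-p'}\|E\Pi\|^2\ge\sigma_2(Z)\|E\Pi\|^2.\qquad\square$$

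**Proof of Theorem 4.** Scale $A$ so that $w=1$, put $r=\varepsilon\le1/24$, and let $\mathcal B$ be the real Schatten ball of radius $r$. By (7), $\|R\|\le\rho:=2.05$ on $\mathcal B$.

We use the standard openness criterion: $f(\Delta_0)$ is interior to $f(\mathcal B)$ if $0$ is interior to $f'(\Delta_0)(\mathcal B-\Delta_0)$. Since $\tau>0$, it shows that λ is an interior point. A closed set with nonempty interior is convex if it has a supporting line at each boundary point, so it suffices to find these lines.

Let $f(\Delta_0)$ be a boundary point, and write $P(\Delta_0)=\kappa_0ab^*$ with unit $a,b$ and $\kappa_0>0$. By the criterion, there is $c$ with $|c|=1$ such that $\Delta_0$ maximizes $\langle Z,\cdot\rangle$ on $\mathcal B$, where $Z=\operatorname{Re}(c\,ab^*)^{\mathsf T}$.

By (2), the derivative of $P/\|P\|_F$ in a direction $E$ has Frobenius norm at most $2\rho\|E\|$. Hence $\sigma_2(Z)\ge\tau-2\rho r\ge0.65\,\tau$. So $Z$ has rank two. Its row space is spanned by $\operatorname{Re}a,\operatorname{Im}a$, and its column space by $\operatorname{Re}b,\operatorname{Im}b$. Applying Lemma 3 to $Z$ and to $Z^{\mathsf T}$, we obtain for $\Delta_0+E\in\mathcal B$

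$$\langle Z,E\rangle\le-3.9\,|Ea|\,|E^{\mathsf T}b|. \tag{11}$$

Along the segment $\Delta_0+tE$, the matrix $H=EPE$ has rank at most one. By (2), it satisfies $H'=ERH+HRE$, and $f''=2\operatorname{tr}(RH)$. Since $\|E\|\le2r$, Gronwall's inequality gives $|f''|\le2\rho e^{4\rho r}\kappa_0|Ea||E^{\mathsf T}b|$. Here $\rho e^{4\rho r}<3$. Taylor's formula and (11) now yield

$$\operatorname{Re}\big(c(f(\Delta_0+E)-f(\Delta_0))\big)\le\kappa_0\big(\langle Z,E\rangle+3|Ea||E^{\mathsf T}b|\big)\le0.\qquad\square$$

Unlike the complex case, no fixed fraction of $w$ works for all real matrices. Take $Q(z)=z^3+z$, $\lambda=i$ and the real matrices $A_T$ from (10). Then $T^2w$ stays bounded below. For small fixed $\delta>0$ and $\varepsilon=\delta/T^2$, (10) and Rouché's theorem show that $F^{\mathbf R}_\varepsilon$ converges to the arc through $i$ on which $Q\in[-\delta,\delta]$. This is an arc of the hyperbola $y^2=1+3x^2$, so $F^{\mathbf R}_\varepsilon$ is not convex for large $T$.

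**c. Zero sets of polynomials.** Let $Q$ be monic of degree $n\ge2$. Perturb its other coefficients by a complex vector of Euclidean norm at most ε. The zeros of the perturbed polynomials fill the set $\Lambda_\varepsilon$ of the function

$$G(z)=(1,z,\dots,z^{n-1})^{\mathsf T}/Q(z).$$

**Theorem 5.** *For complex perturbations in the Euclidean norm, the component of the zero set containing a simple zero λ is convex if $\varepsilon\le(2-\sqrt3)w(\lambda)$. No larger constant works for all degrees.*

**Proof.** The first assertion is Theorem 1a). For the second, take the monic multiple of $Q_j(z/\delta)$, with $Q_j$ as in the proof of Theorem 3. As $\delta\to0$, a constant multiple of $1/\|G(\delta z)\|$ tends to $|Q_j(z)|$ locally uniformly. The same argument then applies. □

For real coefficients, [1] leaves open the vector $p$-norms with $1<p<\infty$. If $p\le2$, the components at simple zeros are convex for small ε. This follows from the proof in [1] and the extension of the principle to norms with a quadratic modulus of convexity [11, 12].

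If $p>2$, convexity fails already for $Q(z)=z^2+1$ and every $\varepsilon<1$. The upper component is

$$|2x|^p+|x^2+y^2-1|^p\le\varepsilon^p,\qquad y>0.$$

For small $x\neq0$ it contains the points $(\pm x,y)$ with $y^2=1-\varepsilon-x^2+O(|x|^p)<1-\varepsilon$, but not their midpoint.

## 4 Local programming

In the setting of Section 2, the boundary point of $F_\varepsilon$ with outer normal $c$, $|c|=1$, is found from the problem

$$\max\operatorname{Re}(\bar cf(\Delta)),\qquad \|\Delta\|_F\le\varepsilon, \tag{12}$$

over complex Δ. By (2), the gradient of the objective is $cP(\Delta)^*$. The method proposed in [1] for optimization on a small ball becomes

$$\Delta^{k+1}=\varepsilon c\,\frac{P(\Delta^k)^*}{\|P(\Delta^k)\|_F}. \tag{13}$$

For a resolvent and $c=1$, this is the iteration of Guglielmi and Overton [13] for the pseudospectral abscissa, restricted to one component. They proved local linear convergence for sufficiently small ε.

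**Theorem 6.** *Let $r=\varepsilon/w<(\sqrt7-2)/3\approx0.215$. Then (12) has a unique solution $\hat\Delta$, and for every starting point with $\|\Delta^0\|_F\le\varepsilon$*

$$\|\Delta^k-\hat\Delta\|_F\le q^k\|\Delta^0-\hat\Delta\|_F,\qquad q=\frac{2r(2+r)}{1-r^2}<1.$$

**Proof.** By (2), the derivative of $P/\|P\|_F$ in a direction $E$ has Frobenius norm at most $2\|R\|\|E\|_F$. By (7), the right side of (13) is therefore a contraction of the ball with constant $q$. The gradient never vanishes, so every solution of (12) is a fixed point of this contraction. □

In the Example with $c=1$, the method acts on the circle $|\Delta|=r$ by $\theta\mapsto-\arg K'(re^{i\theta})$. The derivative of this map at the solution $\theta=0$ is $-q$. So the rate cannot be improved, and above the stated threshold the solution is repelling.

## 5 Control applications

Consider the system with uncertain feedback

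$$\dot x=(A+B\Delta C)x,\qquad \|\Delta\|\le\varepsilon,$$

where Δ is complex. Suppose that $(A,B,C)$ is minimal and that $A$ has $n\ge2$ eigenvalues $\lambda_i$, all simple. They are the poles of $G(z)=C(zI-A)^{-1}B$, and their residues have rank one. Let $\kappa_i$ be the norms of these residues and $w_i$ the coalescence levels. The set of all closed-loop poles is $\Lambda_\varepsilon$ [14, Chapter 5].

**a. Pole regions.** If $\varepsilon\le(2-\sqrt3)\min w_i$, Theorem 1 shows that the closed-loop poles fill $n$ disjoint convex sets. In the range of Theorem 6, method (13) finds the least stable point of each of them.

**b. Robust stability.** Let $A$ be Hurwitz and $\varepsilon<\min w_i$. By Theorem 2, all perturbed systems are stable if

$$\frac{\kappa_i\varepsilon}{(1-\varepsilon/w_i)^2}<|\operatorname{Re}\lambda_i|\quad\text{for all }i.$$

The same inequalities with $1+\varepsilon/w_i$ in place of $1-\varepsilon/w_i$ are necessary. Thus the first-order estimate of the stability margin has explicit two-sided error bounds that do not depend on the order of the system.

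## 6 Conclusions

For complex perturbations of a simple eigenvalue, the condition "ε is small enough" in the convexity principle can be replaced by the sharp condition $\varepsilon\le(2-\sqrt3)w$. Hyperbolic convexity holds up to coalescence. Three questions remain open here: whether the factor $e$ in (9) can be removed for perturbations of arbitrary rank, what the best constant in Theorem 4 is, and whether small real pseudospectra are convex in the trace norm.
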